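# Provably Unbiased Temporal-Difference Value Estimation for Many Actions and Unknown Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The value updates of Q-learning maximize over noisy estimates, which biases them upward. Fox (2019) found a closed-form softmax update that removes this bias when there are two actions, the noise is Gaussian, and both its variance and the action gap are known. In this paper, we give a closed-form update, the *folded maximum*, that is exactly unbiased for any number of actions and every integrable, centrally symmetric noise distribution. It uses the action gaps alone. We show that it is the only gap-based update that stays unbiased when the covariance is uncertain, and we characterize all side information from which such an update can be built. The update preserves the symmetry of the noise, so its guarantee extends to every iteration of temporal-difference learning with symmetric errors. We also bound its bias under misspecified gaps and asymmetric errors.

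## 1 Introduction

Temporal-difference (TD) algorithms [1] move the value estimate of one time step toward a target computed from the estimates of the next. In Q-learning [2], the target contains the largest estimated action value, whose expectation can exceed the largest true value. Many estimators reduce this bias or trade it for variance [3, 4, 5, 6].

Removing the bias exactly is harder. Fox et al. [7] showed nonconstructively that some inverse-temperature $\beta$ makes a soft update unbiased. Fox [8], the work closest to ours, found a closed form for two actions. If the difference of their estimates is distributed as $\mathcal N(\mu_A,\sigma_A^2)$, then the softmax expectation with $\beta=2|\mu_A|/\sigma_A^2$ is unbiased.

The output of that update is generally not Gaussian. Its guarantee therefore cannot be applied a second time, either to the next iteration or to the next bit in the binary encoding that [8] proposes for larger action spaces. Liang et al. [9] note the difficulty of generalizing the formula, and instead solve for $\beta$ numerically from an ensemble that represents the estimator's distribution.

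In this work, we obtain an exactly unbiased closed form without the restriction to two actions, the Gaussian assumption, or knowledge of the variance (Theorem 2). The noise may be correlated across actions and may have infinite variance. The construction lets the temperature depend on the realized estimates. In the setting of [8] with equal variances and a nonzero gap, it also has strictly smaller variance than the softmax update (Proposition 3).

We then show that the update is unique (Theorem 6), and that it uses as few real parameters as possible without revealing which actions can be optimal (Theorem 7 and Corollary 8). Finally, we carry the analysis through any number of TD iterations (Corollary 10 and Theorem 11).

As in [8], exactness requires the true gaps. The sensitivity to approximate parameters was left open there, and Proposition 4 bounds it for our update. We borrow the binary encoding from [8]. The principle that an odd function of symmetric errors is unbiased is classical; see, e.g., [10].

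## 2 Preliminaries

We consider a finite Markov Decision Process (MDP) with actions $\{1,\dots,k\}$, $k\ge2$, transition distribution $p$, and discount $0\le\gamma<1$. The Bellman operator is
$$\mathcal B[Q](s,a)=\mathbb E[r|s,a]+\gamma\,\mathbb E_{s'|s,a\sim p}[\max_{a'}Q(s',a')].$$
Its fixed point is $Q^*$, and $V^*(s)=\max_aQ^*(s,a)$. For $x\in\mathbb R^k$ we write $\operatorname{sp}(x)=\max x-\min x$. Inequalities between vectors are entrywise, and $\mathbf 1$ is the all-ones vector.

A *backup* is a Borel function $f:\mathbb R^k\to\mathbb R$ with $\min x\le f(x)\le\max x$. Equivalently, $f(x)$ is the expectation of $x(a)$ under an update policy that may depend on $x$. Examples are the maximum, the log-partition function of [7], and
$$\operatorname{softmax}(x;\beta)=\frac{\sum_a x(a)e^{\beta x(a)}}{\sum_ae^{\beta x(a)}}.$$
We call $f$ *regular* if it is nondecreasing and $f(x+c\mathbf 1)=f(x)+c$ for all $c$. Comparing $x$ with shifts of $y$ then gives the familiar non-expansion property [11]
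$$\min(x-y)\le f(x)-f(y)\le\max(x-y).\tag{1}$$
The softmax expectation lacks this property in general [12].

A random vector $Z$ is *symmetric* if $Z$ and $-Z$ have the same distribution. An integrable estimator $Q=\mu+Z$ with mean $\mu$ has *symmetric advantages* if $Z-Z(1)\mathbf 1$ is symmetric. This includes all Gaussian estimators. For $k=2$, it includes the setting of [8], and also i.i.d. errors with any centered distribution, however skewed.

To encode the actions, fix a rooted tree whose leaves are the actions and whose $k-1$ internal nodes $v$ each have two children, $v0$ and $v1$. Let $x_v$ be the maximum of $x$ over the leaves below $v$. The *gaps* of $x$ are
$$\Delta_v(x)=|x_{v0}-x_{v1}|.$$
These are the quantities $|\mu_A|$ that [8] uses in the encoded domain, with no discounting between bits.

An *orientation* designates one child of each internal node as the winner. Let $L(a)$ be the set of nodes at which the path from the root to $a$ enters the loser. For any $\lambda\in[0,\infty)^{k-1}$ and $c\in\mathbb R$, the vector
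$$\nu(a)=c-\sum_{v\in L(a)}\lambda_v\tag{2}$$
has maximum $c$ and gaps $\lambda$. Every $x$ has this form, with an orientation that *fits* $x$ by always choosing a child with the larger maximum. Positive gaps thus leave $2^{k-1}$ candidate vectors up to a shift, and each action is the unique best in at least one of them.

## 3 Why Gap-Based Backups

Some side information is unavoidable. If $Q$ is nondegenerate Gaussian and $f$ is a fixed backup, then $\mathbb E[f(Q)]$ is smooth in $\mu$, whereas $\max\mu$ is not. This obstruction is classical [13]. The questions are therefore how little information suffices, and what happens when it is wrong.

If we did not insist on an update policy, a known gap $\lambda$ could be used trivially, through $\frac12(Q(1)+Q(2)+\lambda)$. This estimator can exceed every estimated action value. Its bias under a wrong $\lambda$ also stays the same however accurate $Q$ becomes. The backup below is the value of a policy, and it becomes greedy when the errors are small compared with the gap. A small error in $\lambda$ then matters only on the event that the noise is large.

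## 4 Unbiased Value Estimation

### 4.1 Single-step unbiased estimation

For $\lambda>0$, let $g_\lambda(u)$ be the distance from $u$ to the nearest multiple of $4\lambda$, and let $g_0\equiv0$. This triangle wave is even and 1-Lipschitz, and
$$0\le g_\lambda(u)\le|u|,\qquad g_\lambda(u+\lambda)+g_\lambda(u-\lambda)=2\lambda.\tag{3}$$

**Definition 1** (Folded maximum). *For $\lambda\in[0,\infty)^{k-1}$ and $x\in\mathbb R^k$, give each leaf $a$ the value $y_a=x(a)$, and each internal node the value*
$$y_v=\tfrac12\big(y_{v0}+y_{v1}+g_{\lambda_v}(y_{v0}-y_{v1})\big).$$
*The folded maximum $F_\lambda(x)$ is the value of the root.*

This takes $O(k)$ operations. When $A=y_{v0}-y_{v1}\ne0$, node $v$ computes the softmax expectation of its children with
$$\beta=\frac2{|A|}\operatorname{artanh}\frac{g_{\lambda_v}(A)}{|A|}\in[0,\infty].$$
The node is greedy when $|A|\le2\lambda_v$. It softens only when the observed difference is more than twice the gap.

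**Theorem 2.** *$F_\lambda$ is a regular backup. If $\Delta(\mu)=\lambda$, then $f=F_\lambda$ satisfies, for every $z\in\mathbb R^k$,*
$$f(\mu+z)+f(\mu-z)=2\max\mu.\tag{4}$$
*Consequently, for every integrable estimator $Q$ with mean $\mu$:*

*(a) If $Q$ has symmetric advantages, then $\mathbb E[F_\lambda(Q)]=\max\mu$.*

*(b) If $Q-\mu$ is symmetric, then so is $F_\lambda(Q)-\max\mu$.*

*(c) If $Q$ is Gaussian, then $\operatorname{Var}F_\lambda(Q)\le\max_a\operatorname{Var}Q(a)$.*

*Proof.* By (3), each node's value lies between those of its children. It is nondecreasing in both, because $g_{\lambda_v}$ is 1-Lipschitz, and it commutes with common shifts. These properties survive composition, so $F_\lambda$ is a regular backup.

We show by induction that the values of node $v$ on the inputs $\mu+z$ and $\mu-z$ sum to $2\mu_v$. This is clear at the leaves. At an internal node, the hypothesis lets us write the children's values as $\mu_{v0}\pm z_0$ and $\mu_{v1}\pm z_1$. Put $d=\mu_{v0}-\mu_{v1}\in\{\pm\lambda_v\}$ and $u=z_0-z_1$. By evenness and (3), the two values of $v$ sum to
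$$\mu_{v0}+\mu_{v1}+\tfrac12\big(g_{\lambda_v}(u+d)+g_{\lambda_v}(u-d)\big)=\mu_{v0}+\mu_{v1}+\lambda_v=2\mu_v.$$
This proves (4), which says that $z\mapsto F_\lambda(\mu+z)-\max\mu$ is odd. Part (b) follows.

For (a), let $Z=Q-\mu$ and $Z'=Z-Z(1)\mathbf 1$. Then $F_\lambda(Q)=Z(1)+F_\lambda(\mu+Z')$. The first term has mean $0$. The second is integrable, and has mean $\max\mu$ by (4) and the symmetry of $Z'$.

For (c), write $Q=\mu+MG$ with $G$ standard Gaussian. By (1), $F_\lambda(Q)$ is a Lipschitz function of $G$, with constant at most the largest Euclidean norm of a row of $M$. The Gaussian Poincaré inequality gives the claim. □

Discarding the variance costs no accuracy in the basic Gaussian setting.

**Proposition 3.** *Let $k=2$, and let $Q$ be Gaussian with $\operatorname{Var}Q(1)=\operatorname{Var}Q(2)$. Suppose that $A=Q(1)-Q(2)$ has mean $\mu_A\neq0$ and variance $\sigma_A^2>0$. Then*
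$$\operatorname{Var}F_{|\mu_A|}(Q)<\operatorname{Var}\operatorname{softmax}(Q;2|\mu_A|/\sigma_A^2).$$

*Proof.* After scaling and relabeling, $A=\lambda+W$, where $\lambda>0$ and $W$ is standard Gaussian with density $\varphi$. Each estimator has the form $\frac12(Q(1)+Q(2)+h(A))$, and $Q(1)+Q(2)$ is independent of $A$. It therefore suffices to compare
$$v_F=\operatorname{Var}g_\lambda(A)=\mathbb E[\operatorname{dist}(W,2\lambda\mathbb Z)^2]\quad\text{and}\quad v_S=\operatorname{Var}(A\tanh\lambda A).$$
The density of $A$ is $e^{\lambda u-\lambda^2/2}\varphi(u)$. Pairing $u$ with $-u$, as in [8], gives $\mathbb E[A^j\tanh\lambda A]=\mathbb E[A^j]$ for odd $j$.

Suppose $\lambda\le1$. The identity gives $\operatorname{Cov}(A\tanh\lambda A,A^2)=2\lambda$, while $\operatorname{Var}A^2=2+4\lambda^2\le6$. By Cauchy–Schwarz, $v_S\ge2\lambda^2/3$. The Fourier series of $u^2$ on $[-\lambda,\lambda]$ gives
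$$v_F=\frac{\lambda^2}3+\frac{4\lambda^2}{\pi^2}\sum_{n\ge1}\frac{(-1)^n}{n^2}e^{-n^2\pi^2/(2\lambda^2)}\le\frac{\lambda^2}3,$$
since the series alternates with decreasing terms.

Suppose $\lambda>1$, and let $I_j=e^{-\lambda^2/2}\int_0^\infty u^je^{-\lambda u}\varphi(u)\,du$. Integration by parts gives $2I_1=\lambda I_2+I_3$, so $I_2\le2I_1/\lambda$. Hence
$$1-v_S=\mathbb E[A^2\operatorname{sech}^2\lambda A]=2e^{-\lambda^2/2}\int_0^\infty u^2\operatorname{sech}(\lambda u)\varphi(u)\,du\le4I_2<8\lambda I_1.$$
On the other hand, $\operatorname{dist}(W,2\lambda\mathbb Z)\le\min(|W|,\,||W|-2\lambda|)$, so
$$1-v_F\ge4\lambda\,\mathbb E[(|W|-\lambda)_+]=8\lambda I_1.\qquad\square$$

We will use the following observation twice.

**(G)** If a backup $f$ satisfies (4) at some $\mu$ and $z$, and one action is best for both $\mu+z$ and $\mu-z$, then $f(\mu+z)=\max(\mu+z)$.

Indeed, that action is also best for $\mu$, so the two maxima sum to $2\max\mu$. By (4), both inequalities $f(\mu\pm z)\le\max(\mu\pm z)$ must be equalities.

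**Proposition 4** (Misspecified gaps). *Let $Q=\mu+Z$ have mean $\mu$ and symmetric advantages, and let $b=\mathbb E[F_\lambda(Q)]-\max\mu$.*

*(a) If $\lambda\ge\Delta(\mu)$, then $0\le b\le\mathbb E[\max Q]-\max\mu$. If $\lambda\le\Delta(\mu)$, then $b\le0$.*

*(b) Let $\lambda=\Delta(\nu)$ and $\varepsilon=\operatorname{sp}(\mu-\nu)$, and let $\kappa$ be the difference between the two largest entries of $\nu$. Then*
$$|b|\le\varepsilon\;\mathbb P(\operatorname{sp}(Z)>\kappa-\varepsilon).$$

*Proof.* For any $\nu$ with $\Delta(\nu)=\lambda$, Theorem 2 gives $b=\mathbb E[R]$, where
$$R=\big(F_\lambda(\mu+Z)-\max\mu\big)-\big(F_\lambda(\nu+Z)-\max\nu\big).$$
For (a), define $\nu$ by (2), with $c=\max\mu$ and an orientation that fits $\mu$. Then $\nu\le\mu$ in the first case and $\nu\ge\mu$ in the second, so monotonicity gives the sign of $R$. The remaining bound follows from $F_\lambda\le\max$.

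For (b), applying (1) to both $F_\lambda$ and $\max$ gives, for every value of $Z$,
$$|R|\le\operatorname{sp}(\mu-\nu).\tag{5}$$
Let $a$ be best for $\nu$. If $\operatorname{sp}(y)\le\kappa$, then $a$ is best for $\nu\pm y$, and $F_\lambda(\nu+y)=\nu(a)+y(a)$ by (G). When $\operatorname{sp}(Z)\le\kappa-\varepsilon$, this applies to each of $y=Z$, $y=\mu-\nu$, and $y=\mu-\nu+Z$. On that event, $R=0$. □

### 4.2 Necessary conditions for unbiased estimation

Call a backup $f$ *robustly unbiased at $\mu$* if $\mathbb E[f(Q)]=\max\mu$ for $Q\sim\mathcal N(\mu,\Sigma)$, for all $\Sigma$ in some nonempty open set of positive definite matrices. This asks only that $f$ tolerate an arbitrarily small uncertainty in the covariance. It nevertheless forces the identity behind Theorem 2.

**Lemma 5.** *If $f$ is robustly unbiased at $\mu$, then (4) holds for almost every $z$.*

*Proof.* The function $h(z)=f(\mu+z)+f(\mu-z)-2\max\mu$ is even and grows at most linearly. It satisfies $\int h(z)e^{-z^\top Kz/2}dz=0$ for all $K$ in an open set of positive definite matrices.

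Differentiating in the entries of $K$ shows that $h$ is orthogonal, under a fixed Gaussian measure, to all monomials of even degree. By evenness, it is also orthogonal to those of odd degree. Polynomials are dense in Gaussian $L^2$, so $h=0$ almost everywhere. □

**Theorem 6.** *(a) Let all entries of $\lambda$ be positive. A backup that is robustly unbiased at every $\mu$ with $\Delta(\mu)=\lambda$ equals $F_\lambda$ almost everywhere.*

*(b) Let $k=2$, and let $Z$ be integrable with mean $0$. If $\mathbb E[F_\lambda((\lambda,0)+Z)]=\lambda$ for every $\lambda>0$, then $Z(1)-Z(2)$ is symmetric.*

*Proof.* (a) Let $f$ be such a backup. Let $\mathcal M$ be the finite set of vectors (2) with gaps $\lambda$ and $c=0$, and let $P=\{x:\Delta(x)\le2\lambda\}$.

Given $x\in P$, choose an orientation that fits $x$. Let $\mu\in\mathcal M$ have that orientation, and let $a^*$ be the action with $L(a^*)=\emptyset$. For every $a$,
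$$0\le x(a^*)-x(a)=\sum_{v\in L(a)}\Delta_v(x)\le2\big(\mu(a^*)-\mu(a)\big).$$
Thus $a^*$ is best for both $x$ and $2\mu-x$. By Lemma 5 and (G), $f=\max=F_\lambda$ almost everywhere on $P$.

Up to null sets, $f-F_\lambda$ is odd about every $\mu\in\mathcal M$. Composing two reflections shows that it has period $2(\mu-\mu')$ for all $\mu,\mu'\in\mathcal M$. Reversing the orientation at a single node $v$ gives the period $2\lambda_v(\mathbf 1_{v0}-\mathbf 1_{v1})$, where $\mathbf 1_u$ indicates the leaves below $u$.

Adding this period to $x$ changes $x_{v0}-x_{v1}$ by $4\lambda_v$, and changes no other gap except at ancestors of $v$. Working from the leaves upward, we can therefore move any $x$ into $P$ by integer multiples of these periods. Countably many translates of $P$ thus cover $\mathbb R^k$, and $f=F_\lambda$ almost everywhere on each.

(b) Let $W=Z(1)-Z(2)$ and $\chi(t)=\mathbb E[\sin tW]$. The hypothesis says that $\mathbb E[g_\lambda(\lambda+W)]=\lambda$. With $t=\pi/(2\lambda)$, we have the uniformly convergent Fourier series
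$$g_\lambda(\lambda+w)-\lambda=\frac{8\lambda}{\pi^2}\sum_{j\ge0}\frac{(-1)^j\sin((2j+1)tw)}{(2j+1)^2}.$$
Taking expectations and isolating $j=0$ gives $|\chi(t)|\le(\pi^2/8-1)\sup|\chi|$ for every $t>0$. Since $\pi^2/8-1<1$, we get $\chi\equiv0$. The characteristic function of $W$ is real, so $W$ is symmetric. □

By (a), no fixed temperature can replace the folded maximum. For two actions, (a) and (b) together show that symmetry is the exact limit: no family of gap-based backups is unbiased both for all Gaussian errors and for one more error distribution with a density and an asymmetric difference.

We next ask whether other side information could replace the gaps. The *regret vector* of $\mu$ is $\delta=(\max\mu)\mathbf 1-\mu$. Any shift-invariant information about $\mu$ amounts to a set $D$ of regret vectors that remain possible.

**Theorem 7.** *For a nonempty set $D$ of regret vectors, the following are equivalent.*

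*(a) Some backup is robustly unbiased at every $\mu$ whose regret vector is in $D$.*

*(b) No finite combination $\sum_in_i\delta_i$, with $\delta_i\in D$, $n_i\in\mathbb Z$, and $|\sum_in_i|\le1$, has all entries positive.*

*(c) Some regular backup is unbiased for every estimator with symmetric advantages whose mean has its regret vector in $D$.*

*Proof.* Clearly (c) implies (a).

Assume (a). Lemma 5 at $\mu=-\delta$ gives $f(-2\delta-x)=-f(x)$ almost everywhere, for each $\delta\in D$. Let $u=\sum_in_i\delta_i$. Composing finitely many of these reflections gives, almost everywhere,
$$f(x-2u)=f(x)\ \text{ if }\textstyle\sum_in_i=0,\qquad f(-x-2u)=-f(x)\ \text{ if }\sum_in_i=1.$$
Let $x\to0$ outside the exceptional null set. Since $f$ lies between $\min$ and $\max$, both cases give $\min u\le0\le\max u$. Negating $u$ covers $\sum_in_i=-1$, so (b) holds.

Assume (b). We use a symmetrized form of McShane's extension [14]. Let $O$ be the set of vectors $2\sum_in_i\delta_i$ with $\sum_in_i\in\{0,1\}$, and define
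$$f^+(x)=\inf_{o\in O}\max(x+o),\qquad f^-(x)=\sup_{o\in O}\min(x+o).$$
For $o,o'\in O$, condition (b) gives an action with $o(a)\le o'(a)$, and hence $\min(x+o)\le\max(x+o')$. Since $0\in O$,
$$\min x\le f^-(x)\le f^+(x)\le\max x.$$
Both functions are nondecreasing and commute with shifts, so $f=\frac12(f^++f^-)$ is a regular backup.

For $\delta\in D$, the map $o\mapsto2\delta-o$ permutes $O$. Therefore $f^\pm(-2\delta-x)=-f^\mp(x)$, and $f$ satisfies (4) at $-\delta$ and at all its shifts. The proof of Theorem 2(a) now gives (c). □

Call $D$ *feasible* if these conditions hold. Say that $D$ *hides the best action* if each action is the only zero entry of some $\delta\in D$.

**Corollary 8.** *(a) A feasible set that hides the best action is finite.*

*(b) Let $\Omega:\mathbb R^k\to\mathbb R^d$ be continuous and shift-invariant. Suppose that, for each $\mu$ in a nonempty open set, the regret vectors of $\{\nu:\Omega(\nu)=\Omega(\mu)\}$ form a feasible set that hides the best action. Then $d\ge k-1$.*

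*(c) If $\delta$ has exactly one zero entry, then the set of its permutations is feasible if and only if its nonzero entries are all equal.*

*Proof.* (a) Let $\delta^a\in D$ vanish only at $a$, and let $\eta$ be the smallest nonzero entry of $\delta^1,\dots,\delta^k$. If $D$ is infinite, choose distinct $\delta_n\in D$ whose entries all converge in $[0,\infty]$.

Some difference $\ell=\delta_m-\delta_n$ has all entries above $-\eta$ and an entry $\ell(a)>0$. To see this when all limits are finite, take $m\ne n$ large and swap them if necessary. Otherwise, take $n$ large and then $m$ sufficiently large. Now $\delta^a+\ell$ has all entries positive, contradicting Theorem 7(b).

(b) Restrict $\Omega$ to a closed $(k-1)$-dimensional cube in the open set on which $\mu(k)$ is constant. By (a), its fibers there are finite. By Hurewicz's theorem [15, Theorem VI.7], a continuous map from a compact metric space into $\mathbb R^d$ can have only finite fibers only if that space has dimension at most $d$.

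(c) If the nonzero entries differ, relabel so that $0=\delta(1)<\delta(2)<\delta(3)$. With $e_a$ the coordinate vectors, $\delta(2)(e_1-e_3)$ is a difference of two permutations of $\delta$. Adding it to $\delta$ makes all entries positive, so the set is infeasible.

If the nonzero entries all equal $c$, the permutations are the vectors $c(\mathbf 1-e_a)$. A combination with coefficient sum $n$ has entries $c(n-n_a)$. If these are all positive, then $n_a\le n-1$ for every $a$. Summing gives $n\le k(n-1)$, which forces $n>1$. □

The $k-1$ gaps therefore attain the minimum in (b). Part (c) explains the role of the tree: for $k\ge3$, an unlabeled list of the regrets is generally not enough.

### 4.3 Folded Bellman operator

For a table $m$ of state–action values, let $\Delta(m)$ list the gaps of each row $m(s,\cdot)$.

**Definition 9** (Folded Bellman operator). *For a table of gaps $\lambda$, let*
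$$\mathcal B_\lambda[Q](s,a)=\mathbb E[r|s,a]+\gamma\,\mathbb E_{s'|s,a\sim p}\big[F_{\lambda(s')}(Q(s',\cdot))\big].$$

By (1), $\mathcal B_\lambda$ is a $\gamma$-contraction in the supremum norm for every $\lambda$, whether or not the gaps are correct.

**Corollary 10.** *(a) If $Q$ has mean $m$ and each row has symmetric advantages, then $\mathbb E[\mathcal B_{\Delta(m)}[Q]]=\mathcal B[m]$.*

*(b) Fix a table $m_0$ and deterministic learning rates $\alpha_t(s,a)\in[0,1]$, and define entrywise*
$$\begin{aligned}m_{t+1}&=(1-\alpha_t)m_t+\alpha_t\mathcal B[m_t],\\ Q_{t+1}&=(1-\alpha_t)Q_t+\alpha_t\big(\mathcal B_{\Delta(m_t)}[Q_t]+w_t\big).\end{aligned}$$
*If $(Q_0-m_0,w_0,\dots,w_{t-1})$ is integrable and symmetric, then so is $Q_t-m_t$, and $\mathbb E[Q_t]=m_t$. In particular, $m_0=Q^*$ gives $\mathbb E[Q_t]=Q^*$.*

*Proof.* Part (a) is Theorem 2(a) applied to each row. For (b), the map $z\mapsto\mathcal B_{\Delta(m)}[m+z]-\mathcal B[m]$ is Lipschitz by (1) and odd by (4). By induction, $Q_t-m_t$ is an odd Lipschitz function of $(Q_0-m_0,w_0,\dots,w_{t-1})$. □

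Part (a) extends the one-step guarantee of [8, Corollary 3]. Part (b) shows that, with gaps taken from the current mean, the mean follows the noise-free algorithm exactly, even from a biased initialization. It covers sampled updates in domains with deterministic transitions and independent symmetric reward noise.

### 4.4 Folded Q-learning

On experience $(s,a,r,s')$, *Folded Q-learning* updates
$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(r+\gamma F_{\lambda(s')}(Q(s',\cdot))\big).$$
Stochastic transitions generally make the errors asymmetric, so Corollary 10(b) need not apply. With a constant learning rate, ordinary Q-learning can have bias of order $\sqrt\alpha$ [16, 17]. We show that folding with correct gaps reduces this to $O(\alpha\log(1/\alpha))$, uniformly in the gaps and the number of states.

Let rewards lie in $[0,1]$, and put $H=1/(1-\gamma)$. Fix $Q_0$, a rate $\alpha\in(0,1]$, and a sequence of pairs $i_t=(s_t,a_t)$. The outcomes $(r_t,s'_t)$ are drawn from the MDP independently across time. Let $n_t$ be the largest number of disjoint time intervals before $t$ that each visit every pair.

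**Theorem 11.** *Let $\lambda=\Delta(\nu)$ for a fixed table $\nu$, and let $\varepsilon=\max_s\operatorname{sp}(Q^*(s,\cdot)-\nu(s,\cdot))$. For an absolute constant $C$ and all $t$,*
$$\|\mathbb E[Q_t]-Q^*\|_\infty\le\Big(1-\frac\alpha H\Big)^{n_t}\|Q_0-Q^*\|_\infty+\gamma H\varepsilon+C\alpha H^2\Big(H^2\log k+\log\frac1\alpha\Big).$$

Following [16], we compare the algorithm with a recursion driven by additive Gaussian noise. We use two known inequalities, writing $\|\cdot\|_q$ for the $L^q$ norm.

* **Rio [18].** For $q\ge2$, martingale differences satisfy $\|\sum_jY_j\|_q^2\le(q-1)\sum_j\|Y_j\|_q^2$.
* **Sakhanenko [19]** (see also [20, Theorem 1]). Let $\xi_1,\dots,\xi_b$ be independent and centered, with $\mathbb E[|\xi_j|^3e^{|\xi_j|/\tau}]\le\tau\,\mathbb E[\xi_j^2]$. They can be coupled with independent centered Gaussians $\xi'_j$ of the same variances so that $S=\max_{l\le b}|\sum_{j\le l}(\xi_j-\xi'_j)|$ satisfies $\mathbb E[e^{cS/\tau}]\le1+\tau^{-1}(\sum_j\mathbb E[\xi_j^2])^{1/2}$. Here $c>0$ is absolute.

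*Proof of Theorem 11.* For a table $X$, let
$$\psi_s(X)=\gamma\big(F_{\lambda(s)}(\nu(s,\cdot)+X(s,\cdot))-\max\nu(s,\cdot)\big),\qquad\Psi_i(X)=\sum_sp(s|i)\psi_s(X).$$
Both functions are odd, by (4). The variables $\xi_t=r_t+\gamma V^*(s'_t)-Q^*(i_t)$ are independent, centered, and bounded by $H$ in absolute value. Define $X_0=0$ and
$$X_{t+1}(i_t)=(1-\alpha)X_t(i_t)+\alpha\big(\xi_t+\psi_{s'_t}(X_t)\big),$$
leaving the other entries unchanged.

*Step 1: initialization and gap error.* Let $d_t=Q_t-Q^*-X_t$. By (1) and (5),
$$|d_{t+1}(i_t)|\le(1-\alpha)|d_t(i_t)|+\alpha\gamma(\|d_t\|_\infty+\varepsilon).$$
If $\|d_t\|_\infty\le\gamma H\varepsilon+B$ with $B\ge0$, the updated entry is at most $\gamma H\varepsilon+(1-\alpha/H)B$ in absolute value. The bound therefore persists, and $B$ contracts by this factor over each interval that visits every pair. Hence
$$\|d_t\|_\infty\le\gamma H\varepsilon+(1-\alpha/H)^{n_t}\|Q_0-Q^*\|_\infty.$$
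It remains to bound $\mathbb E[X_t]$.

*Step 2: multiplicative noise.* Let $q=2H\log(ek)\ge2$ and $N(X)=\max_i\|X(i)\|_q$. A maximum of $k$ absolute values has $L^q$ norm at most $k^{1/q}$ times the largest of their norms. So (1) gives, for random tables $X$ and $Y$,
$$\|\psi_s(X)-\psi_s(Y)\|_q\le\rho N(X-Y),\qquad\rho=\gamma k^{1/q}\le e^{-1/(2H)}\le1-\frac1{3H}.\tag{6}$$
The same bound holds for $\Psi_i$. Since $s'_t$ is independent of $X_t$, we also have $\|\psi_{s'_t}(X_t)\|_q\le\rho N(X_t)$.

Fix $i$ and $t$. Let $t_1<\dots<t_n$ be the visits to $i$ before $t$, and let $c_j=\alpha(1-\alpha)^{n-j}$. Then $\sum_jc_j\le1$, $\sum_jc_j^2\le\alpha$, and
$$X_t(i)=\sum_jc_j\big(\xi_{t_j}+\psi_{s'_{t_j}}(X_{t_j})\big).\tag{7}$$
Rio's inequality gives $N(X_t)\le H\sqrt{q\alpha}+\rho\max_{u<t}N(X_u)$. By induction, $N(X_t)\le3H^2\sqrt{q\alpha}$.

The variables $\eta_t=\psi_{s'_t}(X_t)-\Psi_{i_t}(X_t)$ are martingale differences with $\|\eta_t\|_q\le2N(X_t)$. A second application of Rio's inequality gives
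$$\Big\|\sum_jc_j\eta_{t_j}\Big\|_q\le6H^2q\alpha.\tag{8}$$

*Step 3: additive noise.* Split the visits to each pair into consecutive blocks of length $b=\lceil1/\alpha\rceil$. Apply Sakhanenko's coupling independently to all blocks, with $\tau=2H$. Its hypothesis holds because $|\xi_t|\le H$ and $e^{1/2}<2$. The error $S$ of each block satisfies $\mathbb P(S>x)\le(1+\sqrt b)e^{-cx/(2H)}$, and hence $\|S\|_q\le CH(q+\log(1/\alpha))$.

The weights $c_j$ are nondecreasing. By summation by parts, a block, or an initial part of one, contributes at most $2S$ times its largest weight to $|\sum_jc_j(\xi_{t_j}-\xi'_{t_j})|$. Since $(1-\alpha)^b\le e^{-1}$, these largest weights sum to at most $\alpha+\alpha\sum_{l\ge0}e^{-l}\le3\alpha$. Thus
$$\Big\|\sum_jc_j(\xi_{t_j}-\xi'_{t_j})\Big\|_q\le C\alpha H\big(q+\log(1/\alpha)\big).\tag{9}$$

*Step 4: symmetry.* Define $G_0=0$ and
$$G_{t+1}(i_t)=(1-\alpha)G_t(i_t)+\alpha\big(\xi'_t+\Psi_{i_t}(G_t)\big),$$
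again leaving the other entries unchanged. Then $G_t$ is an odd Lipschitz function of centered Gaussians, so $\mathbb E[G_t]=0$. Subtract its expansion from (7), and use (6), (8), and (9):
$$N(X_t-G_t)\le C\alpha H\big(Hq+\log(1/\alpha)\big)+\rho\max_{u<t}N(X_u-G_u).$$
Since $1/(1-\rho)\le3H$, induction gives
$$\|\mathbb E[X_t]\|_\infty\le N(X_t-G_t)\le3C\alpha H^2\big(Hq+\log(1/\alpha)\big).$$
Substituting $q$ and combining with Step 1 completes the proof. □

By conditioning, the theorem also applies when the visit sequence and $\nu$ are generated independently of the sampled outcomes. This includes uniform sampling of pairs, and gaps estimated from separate data.

## 5 Examples

We illustrate the results by direct calculation. Let $Q=(1+W/2,\,-W/2)$ with $W$ symmetric, so that the optimal value and the gap both equal $1$. The table gives the expectation of each backup, with the softmax supplied with the true variance.

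| Distribution of $W$ | Maximum | Softmax of [8] | Folded maximum |
|---|---|---|---|
| $\pm3$, each with probability $1/2$ | $2$ | $\approx1.027$ | $1$ |
| $\pm10$, each with probability $0.02$; otherwise $0$ | $1.18$ | $\approx0.815$ | $1$ |

Outside the Gaussian family, the softmax update can err in either direction. In the first row, the observed difference is $4$ or $-2$, and $g_1$ folds these to $0$ and $2$, whose average is the true gap.

For a learning example, take a state with two terminating actions, each paying $0$ or $1$ with equal probability. Initialize both estimates at $1/2$, and update both at rate $\alpha$. Their difference $A$ is a weighted sum of independent signs, with variance tending to $\alpha/(4-2\alpha)$. The greedy backup has bias $\frac12\mathbb E|A|$, which is of order $\sqrt\alpha$ in the limit by Khintchine's inequality. The folded backup has bias $0$ at every step.

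## 6 Conclusion

We gave a closed-form backup that is exactly unbiased for any number of actions under unknown symmetric noise. It is unique among gap-based backups that tolerate uncertainty in the covariance. It also reproduces the symmetry that it assumes, which lets the guarantee pass through the action tree and through successive TD updates.

The guarantees have limits. Exactness still requires the true gaps, and estimated gaps incur the errors in Proposition 4 and Theorem 11. We proved that symmetry is necessary only for two actions. Our TD analysis also assumes that the visited pairs do not depend on the current estimates, and extending it to adaptive exploration remains open.
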